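# Limits of variational bagging: an ill-posedness threshold for Pólya tree mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational bagging averages mean-field variational posteriors over bootstrap samples in order to correct their overconfidence. We determine how far this correction extends in a class of nonparametric latent variable models. The latent density has a Pólya tree prior of regularity $\alpha$, and each fit globally optimizes the mean-field objective over the parameter and the latent variables. Suppose that the observation kernel smooths to order $\beta>2\alpha(2\alpha+1)$, as Gaussian noise does for every $\alpha$ under a moment condition. Then the bagged variational posterior collapses. For every diverging bootstrap size and any number of replicates, the $L^1$ distance between its draws and any fixed density tends to the maximal value 2.

The threshold is sharp in a model of randomly rounded observations with an $\alpha$-regular truth. Below the threshold, bagging with bootstrap size $n$ contracts at the rate of the exact posterior, and it enlarges polynomially too small credible balls to the correct order. Above the threshold, we find the Hellinger rate in this model, up to $n^{o(1)}$, for every diverging bootstrap size. It is always polynomially slower than that of the exact posterior. In particular, the conditions of the contraction theorem of Fan, Ohn, Dunson and Lin are not sufficient when the variational family includes latent variables.

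## 1. Introduction

Mean-field variational Bayes is especially attractive in latent variable models. Treating the parameter $\theta$ and the latent variables $Z_{1:n}$ as independent often gives closed-form updates. However, the variational factor for $\theta$ is then as concentrated as if $Z_{1:n}$ had been observed. In regular parametric models its center is still efficient [6], so resampling can restore the missing variability [3, 6].

Fan, Ohn, Dunson and Lin [4] develop this idea into *variational bagging*, a variational counterpart of BayesBag [1, 7]. They fit a mean-field approximation over $(\theta,Z)$ to each of $B$ bootstrap samples of size $M$ and average the fits. Their theory consists of a parametric Bernstein–von Mises (BvM) theorem, a guarantee against overconfident credible sets, and a nonparametric contraction theorem. The last two are derived with the latent variables integrated out. This leaves open what the procedure does in a nonparametric model whose latent variables are kept in the variational family.

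We answer this question for mixtures with a Pólya tree prior on the mixing density. For a prior of regularity $\alpha>0$, put

$$s=2\alpha+1,\qquad \beta_c=s(s-1)=2\alpha(2\alpha+1).$$

Let $\beta$ be the order to which the kernel smooths, in the sense of Assumption 3.1. Our results are as follows.

1. If $\beta>\beta_c$, draws from the bagged variational posterior become asymptotically singular, for every $M\to\infty$ and every $B$ (Theorem 3.1). This covers Gaussian deconvolution.

2. In a random rounding model with an $\alpha$-regular truth, variational bagging with $M=n$ succeeds for every $\beta<\beta_c$. It attains the rates of the exact posterior, and its credible balls have the correct order (Theorem 3.2). For a root-$n$ estimable coordinate there is a second threshold, at $\alpha=1/2$ (Corollary 3.3).

3. In the same model with $\beta>\beta_c$ and $M\to\infty$, the squared Hellinger error is
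$$n^{o(1)}\big\{M^{-\beta s/(s+\beta+\beta s)}+n^{-\beta/(\beta+1)}\big\}$$
(Theorem 3.4). Thus no such bootstrap size attains the posterior rate, and the contraction theorem of [4] does not extend to the joint family (Corollary 3.5).

The following heuristic explains the threshold. Making $\theta$ independent of $Z$ costs about $M^{1/s}\int f^{1/s}$ in Kullback–Leibler (KL) divergence, where $f$ is the fitted latent density. This cost is concave in $f$, so spiky densities are cheaper. Creating spikes at scale $2^{-l}$ costs about $M2^{-\beta l}$ in likelihood and $2^{sl}$ in prior, and the best scale gives a total of $M^{s/(s+\beta)}$. Spikes therefore pay off when $s/(s+\beta)<1/s$, that is, when $\beta>\beta_c$. The bootstrap size drops out of this comparison.

The observation that variational methods favor parameters at which their bound is tight goes back at least to MacKay [9] and Turner and Sahani [14]. Rigorous failures of mean-field inference are known for state space models [15], topic models [5] and mixed membership blockmodels [19]. For mixtures with a fixed number of components, the Dirichlet hyperparameter produces a phase transition in how redundant components are treated [16, 12]. General upper bounds on contraction rates are given in [18] without latent variables and in [17] with them, the latter through complete-data divergences. These works do not identify a threshold in the degree of ill-posedness, and we know of no earlier matching upper and lower rates for variational bagging with latent variables.

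The rest of the paper proceeds as follows. Section 2 describes the models and recalls the contraction theorem of [4]. Section 3 states our results and gives examples. Appendix A contains the proofs.

## 2. Preliminaries

### 2.1 Model setup and notation

We identify $z\in[0,1)$ with its sequence of binary digits. A *node* $u$ is a finite binary string. It has level $|u|$, children $u0$ and $u1$, and a dyadic cell $I_u$ of length $2^{-|u|}$. We write $u\preceq v$ if $u$ is a prefix of $v$, and $u\prec v$ if it is a proper prefix.

The parameter is an array $\theta=(\theta_u)$ with entries in $[0,1]$. Put $\theta_{u,0}=\theta_u$ and $\theta_{u,1}=1-\theta_u$, and define a probability measure by $F_\theta(I_{ub})=F_\theta(I_u)\theta_{u,b}$. The Pólya tree prior of regularity $\alpha$ is

$$\Pi=\bigotimes_u\pi_u,\qquad \pi_u=\mathrm{Beta}(a_{|u|},a_{|u|}),\qquad a_l=2^{1+2\alpha l}.$$

Since $\sum_l a_l^{-1}<\infty$, the measure $F_\theta$ has a density $f_\theta$ almost surely. See [2] for scalings of this type in density estimation, and [13] for Pólya trees in deconvolution.

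The working model is

$$Z_i\mid\theta\sim F_\theta,\qquad X_i\mid Z_i\sim g(\cdot\mid Z_i),$$

with a known kernel $g$, and $P_\theta$ denotes the law of $X_i$. The data are i.i.d. from $P_0$. We assume $0<\int_0^1 g(x\mid z)\,dz\le\sup_z g(x\mid z)<\infty$ for $P_0$-almost every $x$. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The notation $Y_n\asymp_P y_n$ means that $Y_n/y_n$ and its inverse are bounded in probability.

### 2.2 Variational bagging

For a bootstrap sample $X^*_{1:M}$, let $q$ minimize the KL divergence to the joint posterior of $(\theta,Z_{1:M})$ over the mean-field family

$$\mathcal Q=\Big\{\bigotimes_u q_u\otimes\bigotimes_{i=1}^M q_{Z_i}\Big\}. \tag{1}$$

A minimizer exists by weak compactness and lower semicontinuity. Our results hold for any measurable rule that selects a global minimizer. The bagged variational posterior $Q^{\mathrm{bvB}}$ is the average of the $\theta$-marginals over $B$ bootstrap samples. Here $B\in\{1,2,\dots,\infty\}$ may depend on $n$, and $B=\infty$ means averaging over all resamples. The symbol $E$ denotes expectation over the data and the resamples.

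The factors $q_{Z_i}$ are unrestricted. Hence the variational likelihood of [4, Definition 2.1] equals the true likelihood, and none of the failures below comes from a shifted pseudo-true parameter.

### 2.3 The existing contraction theorem

Theorem 3.5 of [4] takes $M=n$, $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$, and makes the following assumptions.

* **(F1)** The prior gives mass at least $e^{-C_1n\epsilon_n^2}$ to the set on which both $\mathrm{KL}(P_0,P_\theta)$ and $\int\log^2(p_\theta/p_0)\,dP_0$ are at most $\epsilon_n^2$.
* **(F2)** There is a set $\Theta_n$ with $\Pi(\Theta_n^c)\le e^{-(C_1+4)n\epsilon_n^2}$ whose Hellinger bracketing entropy $\mathcal H_B$ satisfies $\int_{\epsilon^2/2^8}^{\sqrt2\epsilon}\mathcal H_B^{1/2}(x/C_2)\,dx\le C_3\sqrt n\,\epsilon^2$ for all $\epsilon>\epsilon_n$.
* **(F3)** Some mean-field law $Q$ of $\theta$ satisfies $n\int\mathrm{KL}(P_\theta,P_0)\,dQ+\mathrm{KL}(Q,\Pi)\le C_4n\epsilon_n^2$.

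Its conclusion is that $E\,Q^{\mathrm{bvB}}\{H^2(P_\theta,P_0)\ge T_n\epsilon_n^2\log n\}\to0$ for every $T_n\to\infty$.

### 2.4 The random rounding model

Our two-sided results concern the following kernel. The observation $X$ is the string of the first $L$ digits of $Z$, where $L$ is independent of $Z$ and

$$P(L\ge l)=2^{-\beta l},\qquad l\ge0,\quad\beta>0.$$

Thus $p_\theta(x)=P(L=|x|)F_\theta(I_x)$. In this model we take $P_0=P_{\theta^0}$, with latent law $F_0$ and density $f_0$. We assume that $\theta^0$ is *$\alpha$-regular*:

$$\inf_{u,b}\theta^0_{u,b}>0,\qquad \sup_u 2^{\alpha|u|}\,|\theta^0_u-\tfrac12|<\infty. \tag{2}$$

Then $F_0(I_u)\asymp2^{-|u|}$. For $\alpha\le1$, condition (2) holds for all $\alpha$-Hölder densities that are bounded away from zero.

Pólya trees are conjugate under censoring along their partition (compare [11]), so the exact posterior is a product of Beta laws. With $Z$ integrated out, variational bagging would therefore coincide with BayesBag. Any difference between the two is caused by the factorization between $\theta$ and $Z$ in (1).

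## 3. Limits of the bagged variational posterior

### 3.1 Collapse under smoothing kernels

We measure smoothing by how well the functions $z\mapsto g(x\mid z)$ are approximated from a space of low dimension. For a linear space $V_d$ of bounded measurable functions, define

$$\Delta_d(x)=\inf\{t\ge0:\ \phi\le g(x\mid\cdot)\le e^t\phi\ \text{ for some }\phi\in V_d\},\qquad R(x)=\log\frac{\sup_z g(x\mid z)}{\int_0^1 g(x\mid z)\,dz},$$

with $\inf\emptyset=\infty$.

**Assumption 3.1** (Smoothing of order $\beta$). For every large $d$ there is a space $V_d$ of dimension at most $d$ such that $E_{P_0}[(1+R(X))\min\{1,\Delta_d(X)\}]\le Cd^{-\beta}$.

The model need not be correctly specified.

**Theorem 3.1** (Collapse). *Suppose that Assumption 3.1 holds with $\beta>\beta_c$. There are $c,C>0$ such that, for all $n$, $M$ and $B$,*

$$E\int\!\!\int_0^1\min\{f_\theta(z),1\}\,dz\,dQ^{\mathrm{bvB}}(\theta)\le CM^{-c}.$$

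*Consequently, if $M\to\infty$, then for every density $f$ and every $\epsilon>0$,*

$$E\,Q^{\mathrm{bvB}}\big(\|f_\theta-f\|_1\le2-\epsilon\big)\to0.$$

*The same statements hold for the unbagged variational posterior, with $n$ in place of $M$.*

**Remark 1.** If the kernel identifies the mixing law, Doob's theorem shows that the exact posterior is $L^1$-consistent at $\Pi$-almost every truth. Variational bagging is inconsistent at every truth to which Theorem 3.1 applies. The theorem concerns draws from $Q^{\mathrm{bvB}}$, and we make no claim about the mean of this mixture for large $B$.

**Remark 2.** Allowing dependence among the coordinates of $\theta$ does not help. In the larger family $q(\theta)q(Z_{1:M})$, each block of an optimum factorizes automatically, so the optimum lies in (1).

### 3.2 Contraction and uncertainty quantification below the threshold

In the rounding model, put

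$$\rho_n=n^{-\alpha/(s+\beta)},\qquad \bar\epsilon_n^{\,2}=n^{-(2\alpha+\beta)/(s+\beta)},\qquad \|\theta-\theta'\|^2=\sum_u2^{-|u|}(\theta_u-\theta'_u)^2.$$

Let $\theta^{\mathrm{vb}}$ be the mean of the unbagged variational posterior, and fix $\gamma\in(0,1)$. Let $r_n$ and $r_n^\circ$ be the $(1-\gamma)$-quantiles of $\|\theta-\theta^{\mathrm{vb}}\|$ under the bagged and the unbagged variational posterior, respectively.

**Theorem 3.2** (Below the threshold). *Consider the rounding model with (2), $\beta<\beta_c$, $M=n$ and any $B$.*

*(i) For every $T_n\to\infty$,*

$$E\,Q^{\mathrm{bvB}}\big(\|f_\theta-f_0\|_1>T_n\rho_n\ \text{ or }\ H(P_\theta,P_0)>T_n\bar\epsilon_n\big)\to0.$$

*The exact posterior, and BayesBag with $M=n$, satisfy this for every $\beta>0$.*

*(ii) We have $\|\theta^{\mathrm{vb}}-\theta^0\|\asymp_P\rho_n$, $\ r_n\asymp_P\rho_n$ and $r_n^\circ=O_P(n^{-\alpha/s})$.*

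By (ii), the bagged credible ball has coverage tending to one after inflation by any diverging factor, however slow. The unbagged ball has coverage tending to zero even after inflation by a small power of $n$. Below the threshold, bagging thus corrects an error of polynomial order.

Inference on a single coordinate is more delicate. Consider $\theta_\emptyset=F_\theta([0,1/2))$ and put $v_0=\theta^0_\emptyset(1-\theta^0_\emptyset)$. The exact posterior of $\theta_\emptyset$ is a Beta law. It satisfies the classical BvM theorem, with variance $2^\beta v_0/n$, for all $\alpha$ and $\beta$. Let $\hat\theta_\emptyset$ denote its mean.

**Corollary 3.3** (A second threshold). *Assume the conditions of Theorem 3.2.*

*(i) If $\alpha>1/2$ and $B=\infty$, the law of $\sqrt n(\theta_\emptyset-\hat\theta_\emptyset)$ under $Q^{\mathrm{bvB}}$ converges weakly, in probability, to $N(0,v_0+2^\beta v_0)$.*

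*(ii) Let $\alpha<1/2$, $\theta^0_\emptyset=3/4$, and $\theta^0_u=1/2$ for all other $u$. For some $c>0$ and any $B$,*

$$E\,Q^{\mathrm{bvB}}\big(\theta_\emptyset\le\theta^0_\emptyset+c\,n^{-2\alpha/s}\big)\to0.$$

*In particular, equal-tailed credible intervals for $\theta_\emptyset$ of any fixed level have coverage tending to zero.*

Part (i) has the two-term form found in [4]. Its first term is the inverse complete-data information, as in [6].

### 3.3 Contraction rates for every bootstrap sample size

Above the threshold the latent density is lost, but the law of the observations can still be estimated. Define

$$\chi=\frac{\beta s}{s+\beta+\beta s},\qquad \varrho^2_{n,M}=M^{-\chi}+n^{-\beta/(\beta+1)}.$$

**Theorem 3.4** (Above the threshold). *Consider the rounding model with (2) and $\beta>\beta_c$. For every sequence $M=M(n)\to\infty$, any $B$ and every $\epsilon>0$,*

$$E\,Q^{\mathrm{bvB}}\big(n^{-\epsilon}\varrho_{n,M}^2\le H^2(P_\theta,P_0)\le n^{\epsilon}\varrho_{n,M}^2\big)\to1.$$

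The three relevant exponents are strictly ordered:

$$\chi<\frac{\beta}{\beta+1}<\frac{2\alpha+\beta}{s+\beta}. \tag{3}$$

The first is attained with $M=n$, the second with the best $M$, and the third by the exact posterior. The best bootstrap size is polynomially larger than $n$, and even its rate gains nothing from the regularity $\alpha$. For $M=n$, the exponent drops from at least $1-1/s^2$ to $1-1/s$ as $\beta$ crosses $\beta_c$.

**Corollary 3.5.** *In the rounding model with (2) and $\beta>\max(1,\beta_c)$, conditions (F1)–(F3) hold with $\epsilon_n^2=n^{-\beta/(\beta+1)}\log n$ and with $\Theta_n$ the whole parameter space. Nevertheless, for the family (1) and $M=n$, there is $c>0$ such that*

$$E\,Q^{\mathrm{bvB}}\big(H^2(P_\theta,P_0)\ge n^c\epsilon_n^2\big)\to1.$$

We do not treat the boundary case $\beta=\beta_c$, or the case $\alpha=1/2$ of Corollary 3.3.

### 3.4 Illustrating examples

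#### 3.4.1 Gaussian deconvolution

Let $g(x\mid z)$ be the $N(z,\sigma^2)$ density. Suppose that $P_0$ has moments of all orders, as it does when the model is correct. Then $R(x)\lesssim1+|x|$, and $|\partial_z^m g|\lesssim(1+|x|)^m g$ for each fixed $m$.

Let $V_d$ consist of the piecewise polynomials of degree less than $m$ on $\lfloor d/m\rfloor$ equal intervals. If $(1+|x|)/d$ is below a small constant, Taylor's theorem gives $\phi\in V_d$ with $|\phi/g(x\mid\cdot)-1|\lesssim\{(1+|x|)/d\}^m$. Rescaling $\phi$ shows that $\min\{1,\Delta_d(x)\}\lesssim\{(1+|x|)/d\}^m$, and this bound is trivial for the remaining $x$. Hence Assumption 3.1 holds for every $\beta$, and variational bagging collapses for every $\alpha>0$.

#### 3.4.2 Random rounding

Let $V_d$ be spanned by the indicators of the cells of level $l=\lfloor\log_2d\rfloor$. Then $\Delta_d(x)=0$ for $|x|\le l$, and $R(x)=|x|\log2$. The expectation in Assumption 3.1 is $O(l2^{-\beta l})$, so the assumption holds with every exponent below $\beta$. Theorem 3.1 therefore applies whenever $\beta>\beta_c$, and Theorem 3.2 shows that its threshold cannot be lowered.

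For instance, let $\alpha=1/2$ and $\beta=3$. The exact posterior and BayesBag attain the squared Hellinger rate $n^{-4/5}$. Up to $n^{o(1)}$, variational bagging has rate $n^{-6/11}$ with $M=n$. Its best rate is $n^{-3/4}$, reached at $M=n^{11/8}$.

## Appendix A. Proofs

Constants never depend on $n$, $M$ or the node, and $M$ is taken large. The replicates are identically distributed, so it suffices to study one fit $q$. We write $E_q$ for integration over $\theta$ under this fit, and $\mathrm{kl}$ for the KL divergence between Bernoulli laws. The standard digamma bounds $\log(x-\frac12)\le\psi(x)\le\log x-\frac1{2x}$ give

$$x-\tfrac12\le e^{\psi(x)}\le x-\tfrac12+\tfrac1{8x},\qquad x\ge1. \tag{4}$$

### A.1 The variational optimum

**Lemma A.1.** *Let $\pi=\mathrm{Beta}(A_0,A_1)$ with $A_0,A_1\ge2$, and put $\tau=A_0+A_1$ and $\hat\vartheta=A_0/\tau$. For $m\ge0$ define*

$$D(m,t)=\min_q\{\mathrm{KL}(q,\pi)+mE_q\mathrm{kl}(t,\vartheta)\}=-\log E_\pi e^{-m\,\mathrm{kl}(t,\vartheta)}.$$

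*(a) We have $\mathrm{KL}(q,\pi)\ge2\tau(E_q\vartheta-\hat\vartheta)^2$ and $\pi(|\vartheta-\hat\vartheta|>x)\le2e^{-2\tau x^2}$.*

*(b) We have $D(m,\hat\vartheta)\le\log(1+m/\tau)$ and $D(m,1)\le A_1\log(1+m)$.*

*(c) If $A_0=A_1=a$, then $\{4\vartheta(1-\vartheta)\}^{a-1}\le\pi(\vartheta)\le C\sqrt a$. Moreover, there is a universal $C_*\ge2$ such that $\mathrm{KL}(\mathrm{Beta}(a+x,a+y),\pi)\ge1/2$ whenever $x,y\ge0$ and $x+y\ge C_*a$.*

*Proof.* (a) By [10], $E_\pi e^{\lambda(\vartheta-\hat\vartheta)}\le e^{\lambda^2/(8(\tau+1))}$ for all real $\lambda$. Apply the Donsker–Varadhan inequality and Chernoff's bound.

(b) In the variable $y=\operatorname{logit}\vartheta$, the density of $\pi$ is proportional to $e^{-\tau\,\mathrm{kl}(\hat\vartheta,\vartheta)}$. The function $\mathrm{kl}(\hat\vartheta,\vartheta)$ is convex in $y$ with minimum zero. Dilating around the minimizer shows that $G(\tau)=\int e^{-\tau\,\mathrm{kl}}\,dy$ satisfies $G(r\tau)\ge G(\tau)/r$ for $r\ge1$. This gives the first bound. For the second, use
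$$D(m,1)=-\log E_\pi\vartheta^m=\int_{A_0}^{\tau}\{\psi(x+m)-\psi(x)\}\,dx$$
and $\psi'(x)\le1/(x-1)$.

(c) We have $\pi(\vartheta)=\pi(\frac12)\{4\vartheta(1-\vartheta)\}^{a-1}$ and $1\le\pi(\frac12)\le C\sqrt a$. By Chebyshev's inequality, $\mathrm{Beta}(a+x,a+y)$ gives mass at least $3/4$ to an interval of length $2/\sqrt{x+y}$. For large $C_*$ this interval has $\pi$-mass at most $1/4$. Pinsker's inequality finishes the proof. ∎

Up to a constant, the variational objective is

$$\sum_u\mathrm{KL}(q_u,\pi_u)+\sum_{i=1}^M\Big\{E_q\mathrm{KL}(q_{Z_i},F_\theta)-\int\log g(X_i^*\mid z)\,dq_{Z_i}(z)\Big\}.$$

By the chain rule, $\mathrm{KL}(q_{Z_i},F_\theta)=\sum_uq_{Z_i}(I_u)\,\mathrm{kl}(t_{i,u},\theta_u)$, where $t_{i,u}=q_{Z_i}(I_{u0}\mid I_u)$. Put

$$N_u=\sum_iq_{Z_i}(I_u),\qquad S_u=2a_{|u|}+N_u,\qquad\bar\theta_u=E_q\theta_u.$$

Optimizing over a single $q_u$, with $|u|=l$, gives $q_u=\mathrm{Beta}(a_l+N_{u0},a_l+N_{u1})$. Therefore

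$$N_{ub}=\tfrac12N_u+S_u(\bar\theta_{u,b}-\tfrac12)=N_u\bar\theta_{u,b}+a_l(2\bar\theta_{u,b}-1). \tag{5}$$

Compare (5) with the identity $E_qF_\theta(I_{ub})=\bar\theta_{u,b}E_qF_\theta(I_u)$. The $\ell^1$ distance between $(E_qF_\theta(I_u))$ and $(N_u/M)$ grows by at most $2^{l+1}a_l/M$ from level $l$ to level $l+1$. Hence, for any union $A$ of cells of level $k$,

$$E_qF_\theta(A)\le\frac1M\sum_{|u|=k,\ I_u\subset A}N_u+\frac{C2^{sk}}M. \tag{6}$$

Next define $\tilde\theta_{u,b}=\exp(E_q\log\theta_{u,b})$ and $\omega_u=\prod_{vb\preceq u}\tilde\theta_{v,b}$. Let $\tilde f(z)$ be the limit of $2^{|u|}\omega_u$ along the cells containing $z$. By Jensen's inequality, $\sum_{|u|=l}\omega_u\le1$ and $\int\tilde f\le1$. Write $\tilde f\,1_{I_u}=\omega_u\tilde f_u$, so that $\tilde f_u$ depends only on the factors $q_v$ with $v\succeq u$.

For any factor $\mathrm{Beta}(a_l+x,a_l+y)$ with $x,y\ge0$ and $x+y\le M$, including the prior, (4) gives
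$$\frac{2a_l-1}{2a_l+M}\le2\tilde\theta_{u,b}\le1+\frac M{a_l}.$$
So the limit defining $\tilde f$ is uniform. If all factors $q_v$, $v\succeq u$, have this form, then also

$$\tilde f_u\ge e^{-C\log^2M}\quad\text{on }I_u. \tag{7}$$

Passing to the limit in the chain rule gives $E_q\mathrm{KL}(q_{Z_i},F_\theta)=\int q_{Z_i}\log(q_{Z_i}/\tilde f)$. Hence the optimal $q_{Z_i}$ is proportional to $g(X_i^*\mid\cdot)\tilde f$, and the objective becomes

$$\sum_u\mathrm{KL}(q_u,\pi_u)-\sum_{i=1}^M\log\int g(X_i^*\mid z)\tilde f(z)\,dz. \tag{8}$$

This formula remains valid if finitely many factors are replaced by laws with compact support in $(0,1)$.

Finally, put $\kappa_u=\sum_{v\succeq u}\mathrm{KL}(q_v,\pi_v)$, and call $v$ *heavy* if $N_v\ge C_*a_{|v|}$. Ancestors of heavy nodes are heavy. By Lemma A.1(c),

$$\#\{v\succeq u:\ v\text{ is heavy}\}\le2\kappa_u. \tag{9}$$

### A.2 Proof of Theorem 3.1

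Let $y=1/(s+\beta)$, so that $s^2y<1$. Fix $\epsilon>0$ with $s\{sy+(s+1)\epsilon\}\le1-\epsilon$. Choose integers $d$, $l$ and $k$ with

$$d\asymp M^y,\qquad2^l\asymp M^{y+\epsilon},\qquad2^k\asymp M^{sy+(s+1)\epsilon}.$$

We compare the optimum with a competitor that keeps at most $d+1$ of its subtrees at level $l$. This use of Carathéodory's theorem parallels Lindsay's analysis of the nonparametric maximum likelihood estimator [8].

*Step 1: the competitor.* By Carathéodory's theorem, there are weights $\omega'_u\ge0$, supported on a set $U$ of at most $d+1$ nodes of level $l$, such that

$$\sum_u\omega'_u=\sum_{|u|=l}\omega_u,\qquad\sum_u\omega'_u\int\phi\tilde f_u=\int\phi\tilde f\quad\text{for all }\phi\in V_d. \tag{10}$$

Choose a probability vector $\nu$ on level $l$ with $\nu_u\ge(1-1/M)\omega_u'+2^{-l}/M$, and extend it to lower levels by addition. All ratios $\nu_{vb}/\nu_v$ are at least $M^{-2}$. Define $q'$ as follows.

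* For $|v|<l$, let $q'_v$ be uniform on the interval with center $\nu_{v0}/\nu_v$ and half-length $M^{-4}$.
* For $v\succeq u$ with $u\in U$, let $q'_v=q_v$.
* For all other $v$, let $q'_v=\pi_v$.

Lemma A.1(c) gives $\mathrm{KL}(q'_v,\pi_v)\lesssim a_{|v|}\log M$ for $|v|<l$. These terms sum to $O(2^{sl}\log M)$.

Along the path to a node $u$ of level $l$, the product of the $\tilde\theta'_{v,b}$ is at least $(1-M^{-2})^l\nu_u\ge(1-1/M)\nu_u$. Together with (7), this yields

$$\tilde f'\ge(1-1/M)^2\sum_{u\in U}\omega'_u\tilde f_u\qquad\text{and}\qquad\tilde f'\ge e^{-C\log^2M}.$$

*Step 2: the likelihood loss.* Suppose $\phi\le g(x\mid\cdot)\le e^t\phi$ with $\phi\in V_d$. Then $\phi\ge0$, so the first bound above and (10) give $\int g\tilde f'\ge(1-1/M)^2e^{-t}\int g\tilde f$. The second bound applies to every $x$. Hence

$$\log\frac{\int g(x\mid z)\tilde f(z)\,dz}{\int g(x\mid z)\tilde f'(z)\,dz}\le\min\Big\{\Delta_d(x)+\frac4M,\ R(x)+C\log^2M\Big\}.$$

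Each $X_i^*$ has law $P_0$. Comparing (8) at $q$ and at $q'$, and using Assumption 3.1, we obtain

$$E\sum_{|u|=l,\ u\notin U}\kappa_u\lesssim(2^{sl}+Md^{-\beta})\log^2M\lesssim M^{sy+s\epsilon}\log^2M. \tag{11}$$

*Step 3: concentration on a small set.* Let $A$ be the union of the cells $I_u$, $u\in U$, and of the heavy cells of level $k$. By (9) and (11), its Lebesgue measure satisfies

$$E|A|\lesssim(d+1)2^{-l}+2^{-k}M^{sy+s\epsilon}\log^2M\lesssim M^{-\epsilon}\log^2M.$$

The complement of $A$ consists of level-$k$ cells that are not heavy. So (6) gives $E_qF_\theta(A^c)\lesssim2^{sk}/M\lesssim M^{-\epsilon}$. The first assertion follows from $\int\min(f_\theta,1)\le|A|+F_\theta(A^c)$.

For the second assertion, use $\|f_\theta-f\|_1=2-2\int\min(f_\theta,f)$ and
$$\int\min(f_\theta,f)\le T\int\min(f_\theta,1)+\int(f-T)_+,\qquad T\ge1.$$
We used only the marginal law of each $X_i^*$, so the proof also covers the unbagged fit. ∎

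### A.3 The optimum in the rounding model

Let $n_u=\#\{i:u\preceq X_i^*\}$ and $n_u^+=n_{u0}+n_{u1}$. The exact posterior given the resample is $\Pi^*=\bigotimes_u\pi_u^*$, where, for $|u|=l$,

$$\pi_u^*=\mathrm{Beta}(a_l+n_{u0},a_l+n_{u1}),\qquad\tau_u=2a_l+n_u^+,\qquad\hat\theta_u=\frac{a_l+n_{u0}}{\tau_u}.$$

The variational objective equals

$$\sum_u\mathrm{KL}(q_u,\pi_u^*)+\sum_i\sum_{u\succeq X_i^*}q_{Z_i}(I_u)\,E_q\mathrm{kl}(t_{i,u},\theta_u).$$

At the optimum, all the $t_{i,u}$ in this sum equal $t_u=\int_{I_{u0}}\tilde f\big/\int_{I_u}\tilde f$. Conversely, every array $t$ with entries in $[0,1]$ defines factors $q_{Z_i}$ on $I_{X_i^*}$. Hence the optimal $t$ minimizes

$$\sum_uD_u(m_u,t_u),\qquad m_u=N_u-n_u^+,$$

where $D_u$ is the function of Lemma A.1 for $\pi_u^*$. The quantity $m_u$ is the mass imputed at $u$, and it depends only on the $t_v$ with $v\prec u$.

Let $W_u=\sum_{v\succeq u}D_v(m_v,t_v)$ at the optimum. The variables $t_v$, $v\succeq u$, occur in no other terms. So $W_u$ is the minimum of this sum over these variables, given $N_u$. By Lemma A.1(a) and the identity $N_{u0}=n_{u0}+m_ut_u$,

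$$2\tau_u(\bar\theta_u-\hat\theta_u)^2\le W_u,\qquad\tau_u(\bar\theta_u-\hat\theta_u)=m_u(t_u-\bar\theta_u). \tag{12}$$

**Lemma A.2.** *Let $|u|=l$ and fix any $t_v$, $v\prec u$. The minimum of $\sum_{v\succeq u}D_v$ over $(t_v)_{v\succeq u}$ is at most a constant times each of*

$$\text{(i)}\quad2^{-l}(2^lN_u)^{1/s},\qquad\qquad\text{(ii)}\quad\{a_l+N_u^{1/(s+1)}+n_u^+\}\log M.$$

*Proof.* (i) Take $t_v=\hat\theta_v$. On each level of the subtree the $m_v$ sum to at most $N_u$. By Lemma A.1(b) and concavity, the cost is at most
$$\sum_{k\ge l}2^{k-l}\log(1+2^lN_u2^{-sk})\lesssim2^{-l}(2^lN_u)^{1/s},$$
since $s>1$.

(ii) Let $k\ge l$ be the first level with $a_k\ge N_u^{1/(s+1)}$. Take $t_v=1$ at those nodes of the path $u,u0,u00,\dots$ that have level less than $k$, and $t_v=\hat\theta_v$ elsewhere.

By Lemma A.1(b), the path costs at most $\sum_v(a_{|v|}+n_{v1})\log(1+M)\lesssim(a_k+n_u^+)\log M$. By the calculation in (i), the subtree at the end of the path costs $O((N_u/a_k)^{1/s})=O(N_u^{1/(s+1)})$. The remaining nodes receive mass only from observations that strictly extend $u$. Their $m_v$ therefore sum to at most $n_u^+$ on each level, and they cost at most $\sum_in_u^+/a_i\lesssim n_u^+$. ∎

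### A.4 Proof of Theorem 3.2

Let $K_i$ be the multiplicity of $X_i$ in the resample. The argument also applies to the unbagged fit, with $K_i\equiv1$. Choose levels $j$ and $J$ with $2^j\asymp n^{1/(s+\beta)}$ and $2^J\asymp n^{1/s}$, and put

$$\lambda_l=n2^{-\beta l}+2^{sl},\quad\bar\tau_l=2^{-l}\lambda_l,\quad\eta=n^{-2\alpha/s},\quad\zeta=n^{1/s-s/(s+\beta)},\quad\Lambda=\log^3n.$$

Up to constants, $\lambda_l$ and $\bar\tau_l$ grow geometrically as $l$ moves away from $j$. Hence

$$\sum_l\frac1{\bar\tau_l}\asymp\frac1{\bar\tau_j}\asymp\rho_n^2,\qquad\sum_l\frac{2^{-\beta l}}{\bar\tau_l}\asymp\bar\epsilon_n^{\,2},\qquad\frac{n\eta}{\lambda_j}\asymp\zeta. \tag{13}$$

The condition $\beta<\beta_c$ says exactly that $\zeta$ is a negative power of $n$. Below, $l=|u|$.

*Step 1: the exact posterior.* With probability tending to one, $\max_iK_i\le\log n$ and no observation has more than $(2/\beta)\log_2n$ digits. Apply Bernstein's inequality conditionally on $K$, and take a union bound over the nodes up to that level. This gives an event $\mathcal E$, of probability tending to one, on which
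$$|n_u-En_u|\le\Lambda(\sqrt{En_u}+1)\quad\text{for all }u.$$
On $\mathcal E$ we have $\tau_u=(1+o(1))E\tau_u\asymp\bar\tau_l$, uniformly in $u$. Write

$$\hat\theta_u-\theta_u^0=\frac{\mu_u+\xi_u}{\tau_u},\qquad\mu_u=a_l(1-2\theta_u^0),\qquad\xi_u=n_{u0}-\theta_u^0n_u^+. \tag{14}$$

By (2), $\mu_u^2\lesssim a_l\lesssim\bar\tau_l$. Also $E\xi_u^2\lesssim\bar\tau_l$, because $E\sum_iK_i^2\le2n$. Therefore

$$E[(\hat\theta_u-\theta_u^0)^21_{\mathcal E}]\lesssim\bar\tau_l^{-1},\qquad|\hat\theta_u-\theta_u^0|\lesssim\Lambda\bar\tau_l^{-1/2}\ \text{ on }\mathcal E. \tag{15}$$

This step holds for every $\beta>0$. In Steps 2–4 we work on $\mathcal E$.

*Step 2: the imputed mass stays spread out.* We claim that, uniformly,

$$N_u=(1+o(1))\,nF_0(I_u),\qquad|u|\le J. \tag{16}$$

Suppose that $N_u/(nF_0(I_u))\in[1/2,2]$ at a node of level $l<J$. Lemma A.2(i) and (12) give $|\bar\theta_u-\hat\theta_u|\lesssim(n\eta/\lambda_l)^{1/2}$. Moreover $a_l/N_u\lesssim2^{s(l-J)}$. By (5), (15) and (2),

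$$\Big|\frac{N_{ub}}{N_u}-\theta^0_{u,b}\Big|\lesssim\Big(\frac{n\eta}{\lambda_l}\Big)^{1/2}+\Lambda\bar\tau_l^{-1/2}+2^{s(l-J)}2^{-\alpha l}.$$

The right side sums over $l<J$ to $O(\zeta^{1/2}+\Lambda\rho_n+2^{-\alpha J})=o(1)$. Induction along each path, starting from $N_\emptyset=n$, proves (16).

For $l>J$, (16) gives $N_u\lesssim n2^{-J}\lesssim a_l$. Hence, at all levels,

$$S_u\asymp\sigma_l:=n2^{-l}+a_l,\qquad\sum_l\sigma_l^{-1}\asymp\sigma_J^{-1}\asymp\eta. \tag{17}$$

*Step 3: the variational mean is close to the exact mean.* Put $h_u=\int\tilde f_u$ and $e_u=1-\tilde\theta_{u,0}-\tilde\theta_{u,1}$. By (4),

$$e_u=\frac1{2S_u}+O\Big(\frac1{S_ua_l}\Big),\qquad\frac{\tilde\theta_{u,0}}{\tilde\theta_{u,0}+\tilde\theta_{u,1}}=\bar\theta_u+O\Big(\frac1{S_u}\Big). \tag{18}$$

We have $h_u=\sum_b\tilde\theta_{u,b}h_{ub}$, and $h_v\to1$ uniformly as $|v|\to\infty$. It follows that

$$\prod_{k\ge l}\Big(1-\max_{v\succeq u,\,|v|=k}e_v\Big)\le h_u\le\prod_{k\ge l}\Big(1-\min_{v\succeq u,\,|v|=k}e_v\Big). \tag{19}$$

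In particular $h_u=1-O(\eta)$. Since $t_u=\tilde\theta_{u,0}h_{u0}/h_u$ and $m_u\le S_u$, equations (12) and (18) give

$$\tau_u(\bar\theta_u-\hat\theta_u)=O(1)+(1+O(\eta))\,m_u\bar\theta_u(1-\bar\theta_u)(h_{u0}-h_{u1}). \tag{20}$$

Let $\Gamma=1+\sup_v2^{\alpha|v|}|\bar\theta_v-\frac12|$. This is finite because $|\bar\theta_v-\frac12|\le n/a_{|v|}$. Iterating (5), for $v\succeq u$ of level $k$ we get

$$|N_v-2^{l-k}N_u|\lesssim\sum_{i=l}^{k-1}2^{i-k}\sigma_i\,\Gamma2^{-\alpha i}\lesssim\Gamma2^{-\alpha l}\sigma_k. \tag{21}$$

By (17) and (18), the $e_v$ at these nodes differ from one another by $O(\Gamma2^{-\alpha l}/\sigma_k)$. Applying (19) to $u0$ and $u1$ gives $|h_{u0}-h_{u1}|\lesssim\Gamma2^{-\alpha l}\eta$. Since $m_u/\tau_u\lesssim n/\lambda_l+1$, equation (20) yields

$$\delta_l:=\max_{|u|=l}|\bar\theta_u-\hat\theta_u|\lesssim\bar\tau_l^{-1}+\Gamma2^{-\alpha l}\Big(\frac{n\eta}{\lambda_l}+\eta\Big). \tag{22}$$

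The last bracket is $O(\zeta)$. Combining (22) with (15) and (2) gives $\Gamma\lesssim\Lambda+\zeta\Gamma$, and hence $\Gamma\lesssim\Lambda$.

For $l\le j$, the sequence $2^{-\alpha l}n\eta/\lambda_l$ is comparable to a geometric sequence running from $\eta$ to $\zeta\rho_n$. Beyond $j$ it decays geometrically. Therefore

$$\sum_l\delta_l^2\lesssim\rho_n^4+\Lambda^3(\eta^2+\zeta^2\rho_n^2),\qquad\sum_l2^{-\beta l}\delta_l^2\lesssim\rho_n^2\bar\epsilon_n^{\,2}+\Lambda^3(\eta^2+\zeta^2\bar\epsilon_n^{\,2}).$$

The ratio $\eta^2/\bar\epsilon_n^{\,2}$ is a negative power of $n$, because $2/s-1<1/s^2<1/(s+\beta)$. Since $\bar\epsilon_n\le\rho_n$, we conclude that

$$\sum_l\delta_l^2=o(\rho_n^2),\qquad\sum_l2^{-\beta l}\delta_l^2=o(\bar\epsilon_n^{\,2}). \tag{23}$$

*Step 4: proof of (i).* The $\bar\theta_u$ are bounded away from 0 and 1. So (4) gives $E_q\mathrm{kl}(\theta_u^0,\theta_u)\lesssim(\bar\theta_u-\theta_u^0)^2+S_u^{-1}$, where $S_u\ge\tau_u$. By the chain rule,

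$$\mathrm{KL}(F_0,F_\theta)=\sum_uF_0(I_u)\,\mathrm{kl}(\theta^0_u,\theta_u),\qquad\mathrm{KL}(P_0,P_\theta)=\sum_u2^{-\beta(l+1)}F_0(I_u)\,\mathrm{kl}(\theta^0_u,\theta_u).$$

By (13), (15) and (23), their expectations on $\mathcal E$ are $O(\rho_n^2)$ and $O(\bar\epsilon_n^{\,2})$. Pinsker's inequality, the bound $H^2\le\mathrm{KL}$ and Markov's inequality prove (i). For the exact posterior and BayesBag, replace $(\bar\theta_u,S_u)$ by $(\hat\theta_u,\tau_u)$. Only Step 1 is then needed.

*Step 5: proof of (ii).* On $\mathcal E$ we have $E_q\|\theta-\bar\theta\|^2\lesssim\sum_l\sigma_l^{-1}\lesssim\eta$. This gives $r_n^\circ=O_P(n^{-\alpha/s})$. Together with (23), it also shows that a draw from either fit lies within $o_P(\rho_n)$ of the corresponding exact mean.

For the rest of this step, a star marks quantities computed from the resample, and unstarred quantities refer to the original data. By (15), both $\|\hat\theta-\theta^0\|$ and $\|\hat\theta^*-\hat\theta\|$ are $O_P(\rho_n)$. We show that both are at least $c\rho_n$ with probability tending to one.

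Define $\Phi(x)\in\mathbb R^{2^j}$ by $\Phi_u(x)=1\{u0\preceq x\}-\theta_u^01\{u\prec x\}$ for $|u|=j$. The vector $\Phi(X)$ is centered and has at most one nonzero entry, which is bounded by one. Its covariance is diagonal, with entries of order $\bar\tau_j/n$.

Consider fixed weights with $\sum_iw_i^2\asymp n$ and $\max_i|w_i|\le\log n$. Expanding the square shows that $|\sum_iw_i\Phi(X_i)|^2$ has mean of order $2^j\bar\tau_j$ and variance
$$O\big(2^j\bar\tau_j\log^2n+2^j\bar\tau_j^2\big).$$
It is therefore at least $c2^j\bar\tau_j$ with probability tending to one. This applies to $w_i=1$. It also applies conditionally to $w_i=K_i-1$, because $\sum_i(K_i-1)^2/n\to1$ in probability. So the level-$j$ vectors satisfy $|\xi|^2\gtrsim2^j\bar\tau_j$ and $|\xi^*-\xi|^2\gtrsim2^j\bar\tau_j$.

The component of $\xi$ along the fixed vector $\mu$ has squared length $O_P(\bar\tau_j)$. Hence $|\mu+\xi|^2\gtrsim2^j\bar\tau_j$, and (14) gives $\|\hat\theta-\theta^0\|^2\gtrsim\bar\tau_j^{-1}\asymp\rho_n^2$. Next,

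$$\hat\theta^*_u-\hat\theta_u=\frac{\xi_u^*-\xi_u}{\tau_u^*}+\Big(\frac{\tau_u}{\tau_u^*}-1\Big)(\hat\theta_u-\theta_u^0).$$

The second term has norm $o_P(\rho_n)$, so $\|\hat\theta^*-\hat\theta\|\gtrsim\rho_n$.

We have shown that $\|\theta^{\mathrm{vb}}-\theta^0\|\asymp_P\rho_n$, and that $E\,Q^{\mathrm{bvB}}(c\rho_n\le\|\theta-\theta^{\mathrm{vb}}\|\le T_n\rho_n)\to1$ for every $T_n\to\infty$. Markov's inequality gives $r_n\asymp_P\rho_n$. ∎

### A.5 Proof of Corollary 3.3

(i) If $\alpha>1/2$, then (22) gives $\delta_0\lesssim n^{-1}+\Lambda\eta=o(n^{-1/2})$. The factor $q_\emptyset$ is a Beta law whose parameters sum to $n+4$. It is therefore asymptotically normal around $\hat\theta^*_\emptyset$, with variance $v_0/n$. The bootstrap central limit theorem for the two proportions $n_0/n$ and $n_1/n$, with the delta method, shows that $\sqrt n(\hat\theta^*_\emptyset-\hat\theta_\emptyset)$ has conditional limit $N(0,2^\beta v_0)$. Convolving the two limits proves (i).

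(ii) We use the notation of Steps 1–3 above. Equation (16), and (21) applied with $l=J$, give $N_v=nF_0(I_v)+o(\sigma_{|v|})$ uniformly over all nodes. Also $\sum_k(\sigma_ka_k)^{-1}=o(\eta)$. By (18) and (19), the two children of the root satisfy

$$h_0-h_1=\frac12\sum_{k\ge1}\Big\{\frac1{2a_k+\frac12n2^{-k}}-\frac1{2a_k+\frac32n2^{-k}}\Big\}+o(\eta).$$

All summands are positive, and the one with $k=J$ is of order $\eta$. Since $m_\emptyset\asymp\tau_\emptyset\asymp n$, equation (20) gives $\bar\theta_\emptyset-\hat\theta_\emptyset\gtrsim\eta$.

For $\alpha<1/2$ we have $\eta\gg n^{-1/2}$. Both $\hat\theta_\emptyset-\theta^0_\emptyset$ and the standard deviation of $q_\emptyset$ are $O_P(n^{-1/2})$. The claim follows. ∎

### A.6 Proof of Theorem 3.4

We need two lemmas. The first shows that a cheap subtree cannot carry much mass.

**Lemma A.3.** *At the optimum, $N_u\le C(\kappa_u+a_{|u|})^{s+1}$ for every $u$.*

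*Proof.* We may assume that $u$ is heavy. Put $\kappa=\kappa_u+a_{|u|}$. Let $k$ be the first level with $a_k\ge C'\kappa$, where $C'$ is a large constant. Then $k>|u|$ and $a_k\lesssim\kappa$.

At a heavy node $v\succeq u$ of level $i\ge k$ we have $S_v\le2N_v$. Equation (5) and Lemma A.1(a) therefore give
$$|2N_{vb}/N_v-1|\le2(\kappa/a_i)^{1/2}.$$
Choose $C'$ so that these bounds sum over $i\ge k$ to at most $1/2$.

Let $w\succeq u$ be a heavy node of level $k$, and let $G_w\ge1$ be the number of heavy nodes in its subtree. Suppose $N_w\ge2C_*a_k2^{sr}$ for an integer $r\ge0$. By induction on $i\le r$, every descendant $v$ of $w$ at level $k+i$ satisfies $N_v\ge2^{-i-1}N_w\ge C_*a_{k+i}$, and so is heavy. Thus $2^r\le G_w$. It follows that $N_w\lesssim a_kG_w^s$.

By (9), the heavy descendants of $u$ at level $k$ therefore carry total mass $O(a_k\kappa^s)$. The rest of $N_u$ is carried by non-heavy children of heavy nodes, at levels at most $k$. There are at most $4\kappa$ such children, each of mass at most $C_*a_k$. Hence $N_u\lesssim\kappa^{s+1}+\kappa^2\lesssim\kappa^{s+1}$. ∎

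**Lemma A.4.** *Under (2), for large $m$ there is a product set $\mathcal B_m$ with $-\log\Pi(\mathcal B_m)\lesssim m^{1/(s+\beta)}\log m$ on which*

$$\mathrm{KL}(P_0,P_\theta)+\mathrm{KL}(P_\theta,P_0)+\int\log^2\frac{p_\theta}{p_0}\,dP_0\lesssim m^{1/(s+\beta)-1}\log m.$$

*Proof.* Let $2^k\asymp m^{1/(s+\beta)}$. Require $|\theta_u-\theta^0_u|\le1/m$ at levels $l<k$, and $|\theta_u-\frac12|\le\sqrt l\,2^{-\alpha l}$ at levels $l\ge k$.

By Lemma A.1(c) and (2), each constraint of the first kind has probability at least $c/m$. By Lemma A.1(a), those of the second kind all hold with probability at least $1-\sum_{l\ge k}2^{l+1}e^{-8l}\ge1/2$. On the resulting set,
$$|\log(p_\theta/p_0)(x)|\lesssim k/m+\sqrt k\,2^{-\alpha k}1\{|x|>k\}.$$
The log ratio is bounded, so both KL divergences are at most a constant times its second moment. That moment is $O(k^2/m^2+k2^{-(2\alpha+\beta)k})$, as required. ∎

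We turn to the theorem. Choose $j$ now with $2^j\asymp M^{\chi/\beta}$. Direct calculation, using $\beta>\beta_c$ for the last two relations, gives

$$2^j(M2^{-j})^{1/(s+1)}\asymp M2^{-\beta j}\asymp M^{1-\chi},\qquad2^{sj}\lesssim M^{1-\chi},\qquad2^{s^2j}\lesssim M^{1-c} \tag{24}$$

for some $c>0$.

*Step 1: the optimal value.* Take $t_v=\hat\theta_v$ at levels less than $j$, at a cost of at most $2^j\log(1+M)$. Apply Lemma A.2(ii) at each node of level $j$. On that level $\sum N_u=M$ and $E\sum n_u^+\le M2^{-\beta j}$. Concavity and (24) give

$$EW_\emptyset\lesssim M^{1-\chi}\log M. \tag{25}$$

*Step 2: the upper bound.* Let $P^*$ be the empirical law of the resample. For any law $Q$ of $\theta$, the divergence $\mathrm{KL}(Q,\Pi^*)$ equals $\mathrm{KL}(Q,\Pi)+ME_Q\mathrm{KL}(P^*,P_\theta)$ plus a term not depending on $Q$. It is at most $W_\emptyset$ for the fitted law, and it is nonnegative for $Q'=\Pi(\cdot\mid\mathcal B_M)$. Hence

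$$M\,E_q\mathrm{KL}(P^*,P_\theta)\le W_\emptyset-\log\Pi(\mathcal B_M)+M\,E_{Q'}\mathrm{KL}(P^*,P_\theta).$$

For fixed $\theta$ we have $E\,\mathrm{KL}(P^*,P_\theta)=E\,\mathrm{KL}(P^*,P_0)+\mathrm{KL}(P_0,P_\theta)$.

Put $\delta=1/n+1/M$. The variable $P^*(\{x\})$ has mean $p_0(x)\asymp2^{-(\beta+1)|x|}$ and variance at most $\delta p_0(x)$. Jensen's inequality gives $E[Y\log Y]\le(EY)\log(EY^2/EY)$ for $Y\ge0$, so
$$E\,\mathrm{KL}(P^*,P_0)\le\sum_xp_0(x)\log\{1+\delta/p_0(x)\}\lesssim\delta^{\beta/(\beta+1)}.$$

Now use $H^2(P_\theta,P_0)\le2\,\mathrm{KL}(P^*,P_\theta)+2\,\mathrm{KL}(P^*,P_0)$, together with (25), Lemma A.4 and (3). We obtain

$$E\,E_qH^2(P_\theta,P_0)\lesssim M^{-\chi}\log M+n^{-\beta/(\beta+1)}\lesssim\varrho_{n,M}^2\log n.$$

Markov's inequality proves the upper bound.

*Step 3: the lower bound in terms of $M$.* Let $A$ be a union of cells of level $l$. The event $\{|X|\ge l,\ I_X\subset A\}$ has $P_\theta$-probability $2^{-\beta l}F_\theta(A)$. Therefore

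$$H^2(P_\theta,P_0)\ge2^{-\beta l}\big\{F_0(A)^{1/2}-F_\theta(A)^{1/2}\big\}^2. \tag{26}$$

By (4), $E_{\pi_v}[-\log\theta_{v,b}]\le1$. Jensen's inequality then gives $\pi_v^*/\pi_v\le e^{n_v^+}$. Thus $\mathrm{KL}(q_v,\pi_v)\le D_v(m_v,t_v)+n_v^+$. Also $E\sum_{|v|\ge j}n_v^+\lesssim M2^{-\beta j}$.

Choose $l$ with $2^l\asymp2^jM^{\epsilon'}$, where $\epsilon'>0$ is small enough that $2^{s^2l}=o(M)$. This is possible by (24). By (25), with probability tending to one,
$$\sum_{|u|=l}\kappa_u\le M^{1-\chi}\log^2M.$$
At least half of the nodes of level $l$ then have $\kappa_u\le2^{1-l}M^{1-\chi}\log^2M$. For these nodes, Lemma A.3 and (24) give

$$N_u\lesssim M2^{-l}\big\{M^{-s\epsilon'}(\log M)^{2s+2}+2^{s^2l}/M\big\}=o(M2^{-l}).$$

Let $A$ be the union of their cells. Then $F_0(A)\ge c$, whereas (6) gives $E_qF_\theta(A)=o(1)$. By (26),

$$E\,Q^{\mathrm{bvB}}\big(H^2(P_\theta,P_0)\ge cM^{-\chi-\beta\epsilon'}\big)\to1.$$

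Define $M_0>n$ by $M_0^{-\chi}=n^{-\beta/(\beta+1)}$. If $M\le M_0n^\epsilon$, then $M^{-\chi}\gtrsim n^{-\chi\epsilon}\varrho^2_{n,M}$. Since $\chi<1$ and $\epsilon'$ can be taken arbitrarily small, the lower bound follows in this case. By passing to subsequences, it remains to treat $M>M_0n^\epsilon$.

*Step 4: the lower bound for large $M$.* Now choose $l$ with $2^l\asymp n^{1/(\beta+1)}=M_0^{\chi/\beta}$. Applying (24) to $M_0$ gives

$$a_l\lesssim(M_02^{-l})^{1/(s+1)}\asymp M_0/n. \tag{27}$$

Call a node $u$ of level $l$ *isolated* if exactly one of $X_1,\dots,X_n$ strictly extends $u$, and this observation equals $u0$. Both $p_0(u0)$ and $P_0(u\prec X)$ are of order $1/n$, so each node is isolated with probability bounded below.

Replacing one observation changes the number of isolated nodes by at most two. It changes nothing unless the old or the new observation has more than $l$ digits. By the Efron–Stein inequality, this number has variance $O(n2^{-\beta l})=O(2^l)$.

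So with probability tending to one there are at least $2c2^l$ isolated nodes, for some $c>0$. At most $c2^l$ nodes of level $l$ have $N_u>M2^{-l}/c$. Discard these, and let $U$ be the set of remaining isolated nodes. Since $M/n\ge n^\epsilon$, Chernoff's bound shows that all multiplicities $K_i$ exceed $M/(2n)$ with probability tending to one.

For $u\in U$ we then have $n_{u0}\ge M/(2n)$ and $n_{u1}=n_{u0}^+=n_{u1}^+=0$. By (27), $\hat\theta_u=1-o(1)$. Take $t_u=\hat\theta_u$ and apply Lemma A.2(ii) to both children of $u$. This gives

$$W_u\lesssim\{a_l+(M2^{-l})^{1/(s+1)}\}\log M\lesssim\frac Mn\Big(\frac{M_0}M\Big)^{s/(s+1)}\log M=o(\tau_u).$$

By (12), $\bar\theta_u=1-o(1)$ uniformly on $U$. Hence $A=\bigcup_{u\in U}I_{u1}$ satisfies $E_qF_\theta(A)=o(1)$, while $F_0(A)$ is bounded below. By (26), the squared Hellinger distance is at least a constant times $2^{-\beta l}\asymp n^{-\beta/(\beta+1)}\asymp\varrho_{n,M}^2$, with expected variational probability tending to one. ∎

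### A.7 Proof of Corollary 3.5

Lemma A.4 with $m=n$ gives (F1). It also gives (F3), because $\Pi(\cdot\mid\mathcal B_n)$ is a product measure.

For (F2), let $\delta$ be small and choose $l$ with $2^{-\beta l}\asymp\delta^2$. Round each mass $F_\theta(I_u)$, $|u|=l$, down and up to a multiple of $\delta^22^{-l}$. For $|x|\le l$, sums of the rounded masses give lower and upper bounds on $p_\theta(x)$. For $|x|>l$, use the lower bound zero. As the upper bound, use $P(L=|x|)$ times the rounded-up mass of the level-$l$ ancestor of $x$.

Since $\beta>1$, this bracket has $L^1$ width at most
$$\delta^2+(1+\delta^2)\sum_{k>l}2^{k-l}P(L=k)\lesssim\delta^2.$$
Its Hellinger width is therefore $O(\delta)$. Counting the possible roundings gives $\mathcal H_B(\delta)\lesssim\delta^{-2/\beta}\log(1/\delta)$ for the whole model. For small $\epsilon$ the entropy integral is then $O(\epsilon^{1-1/\beta}\log^{1/2}(1/\epsilon))$, and for larger $\epsilon$ it is $O(\epsilon)$. In both cases it is $O(\sqrt n\,\epsilon^2)$ when $\epsilon>\epsilon_n$.

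The last assertion follows from Theorem 3.4 with $M=n$ and the first inequality in (3). ∎

## References

[1] P. Bühlmann (2014). Discussion of Big Bayes stories and BayesBag. *Statist. Sci.* 29.

[2] I. Castillo (2017). Pólya tree posterior distributions on densities. *Ann. Inst. Henri Poincaré Probab. Stat.* 53.

[3] Y.-C. Chen, Y. S. Wang and E. A. Erosheva (2018). On the use of bootstrap with variational inference: theory, interpretation, and a two-sample test example. *Ann. Appl. Stat.* 12.

[4] S. Fan, I. Ohn, D. Dunson and L. Lin (2025). Variational bagging: a robust approach for Bayesian uncertainty quantification. arXiv:2511.20594.

[5] B. Ghorbani, H. Javadi and A. Montanari (2019). An instability in variational inference for topic models. *ICML*. arXiv:1802.00568.

[6] W. Han and Y. Yang (2019). Statistical inference in mean-field variational Bayes. arXiv:1911.01525.

[7] J. H. Huggins and J. W. Miller (2019). Robust inference and model criticism using bagged posteriors. arXiv:1912.07104.

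[8] B. G. Lindsay (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11.

[9] D. J. C. MacKay (2001). Local minima, symmetry-breaking, and model pruning in variational free energy minimization. Technical note, University of Cambridge.

[10] O. Marchal and J. Arbel (2017). On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electron. Commun. Probab.* 22.

[11] P. Muliere and S. Walker (1997). A Bayesian non-parametric approach to survival analysis using Polya trees. *Scand. J. Statist.* 24.

[12] T. M. Pham, D. Le and N. Ho (2026). Weak limits and phase transitions in variational inference for mixture models. arXiv:2612.16309.

[13] N. Shenoy and A. Weinstein (2026). Posterior consistency of Pólya trees for deconvolution under the linear model. arXiv:2606.11406.

[14] R. E. Turner and M. Sahani (2011). Two problems with variational expectation maximisation for time series models. In *Bayesian Time Series Models*, Cambridge University Press.

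[15] B. Wang and D. M. Titterington (2004). Lack of consistency of mean field and variational Bayes approximations for state space models. *Neural Process. Lett.* 20.

[16] K. Watanabe and S. Watanabe (2006). Stochastic complexities of Gaussian mixtures in variational Bayesian approximation. *J. Mach. Learn. Res.* 7.

[17] Y. Yang, D. Pati and A. Bhattacharya (2020). α-variational inference with statistical guarantees. *Ann. Statist.* 48.

[18] F. Zhang and C. Gao (2020). Convergence rates of variational posterior distributions. *Ann. Statist.* 48.

[19] C. Zhong, S. Mukherjee and B. Sen (2025). Variational inference for latent variable models in high dimensions. arXiv:2506.01893.
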